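\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{A Short and Asymptotically Tight Worst-case Analysis of the
Sum-of-Squares Algorithm for Bin Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csirik, Johnson and Kenyon~\cite{CJK05} showed that the Sum of Squares
algorithm for bin packing with integer sizes uses fewer than
$\frac{25}{9}OPT+2$ bins. We give a shorter proof, based on a single
invariant. The same proof yields the bound $2\,OPT+\log_2(OPT+1)+2$, so the
asymptotic worst-case ratio of the algorithm, taken over all bin capacities,
is exactly~2.
\end{abstract}

\section{Introduction}

An instance of bin packing consists of a capacity $B$ and a list
$L=(a_1,\ldots,a_n)$ of items with sizes $s(a_i)\leq B$. Throughout this note,
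$B$ and the sizes are positive integers. The items must be distributed among
bins so that the {\em level} of each bin, meaning the sum of the sizes of its
items, is at most $B$. We write $OPT(L)$ for the least number of bins that
suffices and $s(L)$ for the total size of the list, so that
$OPT(L)\geq s(L)/B$.

The {\em Sum of Squares} algorithm (SS) of Csirik, Johnson, Kenyon, Shor and
Weber~\cite{CJK99} packs the items on-line, in the order of the list. For a
packing $P$, let $n_h$ count the bins of level $h$, and put
$ss(P)=\sum_{h=1}^{B-1}n_h^2$. An arriving item may start a new bin or join any
bin that has room for it, and SS picks an option that leaves $ss$ as small as
possible. We allow ties to be broken arbitrarily. Let $SS(L)$ be the number of
bins in the final packing.

Csirik et al.~\cite{sumsq} showed that the asymptotic worst-case ratio of SS
lies between 2 and 3. Csirik, Johnson and Kenyon~\cite{CJK05} then proved that
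$SS(L)<\frac{25}{9}\,s(L)/B+2$. We know of no later improvement to their bound
or to its proof. Here we derive their theorem from a stronger inequality that
is easier to prove.

\begin{theorem}\label{thm:main}
For every integer capacity $B$ and every list $L$ with sizes in
$\{1,\ldots,B\}$,
\begin{equation}\label{eq:log}
SS(L)~\leq~2\cdot\frac{s(L)}{B}+\bigl\lfloor\log_2(SS(L)+1)\bigr\rfloor .
\end{equation}
Consequently,
\begin{equation}\label{eq:linear}
SS(L)~\leq~\frac{8}{3}\cdot\frac{s(L)}{B}+\frac{5}{3}
~<~\frac{25}{9}\cdot\frac{s(L)}{B}+2~\leq~\frac{25}{9}\,OPT(L)+2 .
\end{equation}
\end{theorem}

By (\ref{eq:linear}) we have $SS(L)+1\leq\frac83(OPT(L)+1)$, and substituting
this into (\ref{eq:log}) gives
$$
SS(L)~\leq~2\,OPT(L)+\log_2(OPT(L)+1)+2 .
$$
This matches the lower bound of~\cite{sumsq}: over all capacities $B$, the
asymptotic worst-case ratio of SS equals 2.

\medskip
{\bf Discussion.}
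Two ingredients come from the earlier work. Lemma~\ref{lem:start}, the only
property of SS that the upper bound needs, is from~\cite{sumsq}. The idea of
offsetting bins of low level against bins of high level underlies the ``mates''
of~\cite{CJK05}. That proof introduces two size thresholds, examines the last
time an item below each threshold starts a bin, and combines the two moments by
a case analysis of congruence classes of levels.

We instead compare, for all $t$ at once, the number of bins of level at most
$t$ with the number of level at least $B-t$. The new observation is that when
an item of size $s\leq t<B/2$ starts a bin, the comparison at $t$ reduces to
the comparison at $t\bmod s$. One induction then replaces the thresholds, the
mates and the analysis of the classes. We leave open whether the logarithm in
(\ref{eq:log}) can be replaced by a constant independent of $B$.

\section{Proof of Theorem~\ref{thm:main}}

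We begin with the condition under which SS can start a bin, including its proof
for completeness.

\begin{lemma}[\cite{sumsq}]\label{lem:start}
Just before SS starts a bin with an item of size $s$, the counts satisfy
$n_j\leq n_{j+s}$ whenever $1\leq j<B-s$.
\end{lemma}

\noindent{\bf Proof.}
Suppose $n_j>n_{j+s}$ for such a $j$. Then a bin of level $j$ exists, and
putting the item there changes $ss$ by $2(n_{j+s}-n_j)+2\leq0$. Starting a bin
changes $ss$ by $2n_s+1>0$, so SS would not do so. \hfill$\square$

\medskip
Only nonempty bins are counted in what follows. For each integer $t$ with
$0\leq t<B$, define
$$
\ell_t=\sum_{h=1}^{t}n_h,\qquad u_t=\sum_{h=B-t}^{B}n_h,\qquad d_t=\ell_t-u_t .
$$
Thus $d_t$ is the excess of the bins of level at most $t$ over those of level
at least $B-t$. We show that this excess is always small, and then obtain the
theorem by averaging over $t$.

\begin{lemma}\label{lem:invariant}
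Every packing produced by SS satisfies
$$
2^{d_t}\leq \ell_t+1\qquad\mbox{for all integers $t$ with } 0\leq t<B/2 .
$$
\end{lemma}

\noindent{\bf Proof.}
The empty packing satisfies all these inequalities. Assume that they all hold
just before an item of size $s$ is packed, and fix $t<B/2$. We show that the
inequality for $t$ still holds afterwards.

Levels only rise, so $u_t$ cannot decrease. If $\ell_t$ is unchanged, the
inequality is therefore preserved. If $\ell_t$ drops by one, the left side is
divided by at least 2 and the right side by at most 2, so it is again
preserved.

The remaining possibility is that $\ell_t$ grows by one, which means that the
item starts a bin and $s\leq t$. Write $t=qs+r$ with $q\geq1$ and $0\leq r<s$.
All counts below are taken before the item is packed.

For $1\leq j\leq B-s$, let $W(j)=n_j+\cdots+n_{j+s-1}$ be the number of bins in
the window of $s$ consecutive levels beginning at $j$. Since
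$W(j+1)-W(j)=n_{j+s}-n_j$, Lemma~\ref{lem:start} says that $W$ is
nondecreasing. Each of the ranges $r+1,\ldots,t$ and $B-t,\ldots,B-r-1$ splits
into $q$ windows, and $r+1\leq t<B-t$. Hence
$$
\ell_t-\ell_r~=~\sum_{i=0}^{q-1}W(r+1+is)~\leq~\sum_{i=0}^{q-1}W(B-t+is)
~=~u_t-u_r ,
$$
that is,
\begin{equation}\label{eq:reduce}
d_t\leq d_r .
\end{equation}
Also, since $r<s$ and $r+s\leq t$, Lemma~\ref{lem:start} gives
\begin{equation}\label{eq:double}
\ell_t~\geq~\sum_{j=1}^{r}(n_j+n_{j+s})~\geq~2\ell_r .
\end{equation}
Using (\ref{eq:reduce}), the induction hypothesis for $r$, and
(\ref{eq:double}) in turn, we get
$$
2^{d_t+1}~\leq~2\cdot2^{d_r}~\leq~2\ell_r+2~\leq~(\ell_t+1)+1 .
$$
The new bin raises both $d_t$ and $\ell_t$ by one, so this is the required
inequality. \hfill$\square$

\medskip
Now consider the final packing. Let $N=SS(L)$ and
$k=\lfloor\log_2(N+1)\rfloor$. Since $d_t$ is an integer and $\ell_t\leq N$,
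Lemma~\ref{lem:invariant} gives $d_t\leq k$ for $t<B/2$. The same bound holds
for all $0\leq t<B$, because $d_t=\ell_t+\ell_{B-1-t}-N$ is unchanged when $t$
is replaced by $B-1-t$.

A bin of level $h$ is counted in $\ell_t$ for $B-h$ values of $t$, and in $u_t$
for $h$ values of $t$. It therefore contributes $B-2h$ to $\sum_t d_t$, and so
$$
NB-2s(L)~=~\sum_{t=0}^{B-1}d_t~\leq~kB .
$$
This proves (\ref{eq:log}). Finally, $4(k-1)\leq2^k$ for every integer $k$, and
here $2^k\leq N+1$, so $k\leq(N+5)/4$. With (\ref{eq:log}) this yields
$\frac34N\leq2s(L)/B+\frac54$, which gives (\ref{eq:linear}) and completes the
proof of the theorem. \hfill$\square$

\medskip
{\bf Remark.}
The lower bound of 2 is due to~\cite{sumsq} (see~\cite[Section~1]{CJK05}). We
include an example for the reader's convenience and claim no novelty for it.
Take $B=2m+1$ and $m(m+1)/2$ items of size 2. Then SS fills bins one at a time,
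to levels $2m,2m-2,\ldots,2$. Indeed, as long as the newest bin can move up to
an unoccupied level, that move leaves $ss$ unchanged and every other option
increases it. When it cannot and items remain, starting a bin adds 1 to $ss$
and every other option adds 2. Thus $SS(L)=m$, whereas
$OPT(L)=\lceil(m+1)/2\rceil$, and the ratio tends to 2 as $m$ grows.

\end{document}
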